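# How Long Can α-Death Be Postponed? Lifetime Bounds for Decaying-Memory FDR under Conditional Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Decaying memory is a standard remedy for α-death in online multiple testing. The e-GAI framework (Zhang et al., 2025) controls a decaying-memory false discovery rate (mem-FDR), defined without a floor in its denominator, assuming only conditionally valid null statistics. We ask how long any procedure with this guarantee can keep rejecting a positive fraction of the hypotheses, with probability tending to one. We measure this in an i.i.d. two-groups model whose p-value density is nonincreasing, unbounded and of finite entropy. Write the discount factor as $e^{-1/L}$. The e-GAI procedures last $O(L)$ steps. We construct a p-value procedure that lasts exponentially long in $L$, and prove that no procedure lasts more than exponentially long. Memory of order $\log T$ is therefore necessary and sufficient for $T$ hypotheses. Under a regularity condition met by Gaussian and beta alternatives, the optimal exponent has an explicit equivalent as $\alpha\to0$, which a tuned version of our procedure attains. For fixed $L$, no procedure beats the order of Bonferroni's number of discoveries, except on an event whose probability is asymptotically at most $\alpha$.

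## 1 Introduction

Monitoring systems for servers, traffic and markets test hypotheses for as long as they run. Their users care mainly about recent alarms, and they need the system to keep raising alarms late in its life. Discounting old decisions is meant to serve both needs.

Let $\theta_t=0$ if the $t$-th null hypothesis is true and $\theta_t=1$ otherwise, and put $B_t=1-\theta_t$. Let $\delta_t=1$ denote rejection, and let $R_t=\sum_{j\le t}\delta_j$. For a discount factor $d=e^{-1/L}$ with *memory* $L>0$, define

$$
R_t^{\rm d}=\sum_{j\le t}d^{t-j}\delta_j,\qquad V_t^{\rm d}=\sum_{j\le t}d^{t-j}\delta_jB_j,\qquad Q_t=\frac{V_t^{\rm d}}{R_t^{\rm d}},
$$

with $0/0=0$. As in Section 4.1 of Zhang et al. (2025), $\text{mem-FDR}(t)=\mathbb E[Q_t]$. Section 4.2 below treats the variant with denominator $R_t^{\rm d}\vee1$.

**Related works.** Ramdas et al. (2017) added decaying memory to the α-investing approach of Foster & Stine (2008). Rebjock et al. (2021) showed that floored and smoothed versions of mem-FDR allow testing levels bounded away from zero. Zhang et al. (2025) proposed mem-e-LORD and mem-e-SAFFRON to counter α-death under conditional validity. Fisher (2021) observed that error rates which forget are difficult to control at stopping times. Lu et al. (2026) recover from α-death using revealed labels and a time-averaged criterion.

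For the ordinary FDR, Xu & Ramdas (2022) obtained time-uniform control under conditional validity, building on Katsevich & Ramdas (2020). Kuang et al. (2026) and Xu et al. (2026) improved the e-value procedures. Hao et al. (2026) proved a lower bound on the missed discoveries of deterministic rules, using a stream that starts with a long run of nulls. To our knowledge, none of these works limits the power of all mem-FDR procedures when signals arrive at a steady rate.

This raises the question of how much further a better procedure could postpone α-death while keeping the guarantee of e-GAI.

**Our contributions.** All statements about power refer to the two-groups model of Section 2.2.

- We bound the lifetime of every valid procedure, even a randomized one that knows the model and the horizon, by $e^{(K(\alpha)+o(1))L}$ for an explicit $K$. For fixed memory we give a finite-sample bound of Bonferroni order, which holds outside an event of probability close to $\alpha$.
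- We propose *relay investing*, which is valid for conditionally super-uniform p-values and has an exponential lifetime. Under a regularity condition, its best exponent is $(1-o(1))K(\alpha)$ as $\alpha\to0$.
- We show that the obstruction comes from the dependence assumption. If validity is required only under independence, a mild tail condition allows an infinite lifetime for every $L$.

**Table 1.** Horizons over which linearly many discoveries are possible with probability tending to one.

| Procedure | Valid under | Lifetime | Result |
|---|---|---|---|
| mem-e-GAI | conditional validity | $O(L)$ | Proposition 2.2 |
| Relay investing | conditional validity | at least $e^{(J-o(1))L}$, with $J>0$ | Theorem 3.6 |
| Any procedure | conditional validity | at most $e^{(K(\alpha)+o(1))L}$ | Corollary 3.4 |
| LORD at level $\alpha/2$ | independence | infinite, under a tail condition | Proposition 4.1 |

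## 2 Preliminaries

### 2.1 p-values & e-values

A *procedure* makes $\delta_t$ a measurable function of $p_1,\dots,p_t$ and a random seed, and never rejects when $p_t=1$. It need not be a threshold rule. Let $\mathcal F_t$ be generated by the seed and $p_1,\dots,p_t$. Conditional validity means

$$
\mathbb P(p_t\le u\mid\mathcal F_{t-1})\le u\quad\text{for all }u\in[0,1],\text{ whenever }\theta_t=0. \tag{1}
$$

A procedure is *$(\alpha,T)$-valid* if $\mathbb E[Q_T]\le\alpha$ for every fixed label sequence and every law satisfying (1). Zhang et al. condition only on past decisions, so their guarantee implies this one.

Our impossibility results use validity only for laws under which each null p-value is exactly uniform and independent of the past. They therefore cover e-value procedures applied to $e_t=f(p_t)$, where $f\ge0$, $\int_0^1f\le1$ and $f(1)=0$. Conversely, a valid p-value procedure accepts conditionally valid e-values through $p_t=\min\{1,1/e_t\}$. Our positive results on lifetime concern p-values.

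### 2.2 Lifetime

We measure power in the following model.

**(M)** The pairs $(\theta_t,p_t)$ are i.i.d. and independent of the seed. Nulls have probability $\pi_0\in(0,1)$ and uniform p-values. The marginal density $g$ of $p_t$ is nonincreasing, with $g(0+)=\infty$ and $\int_0^1g\log g<\infty$.

Let $G$ be the distribution function of $p_t$. It is concave on $[0,\infty)$. The local false discovery rate is $q_t=\pi_0/g(p_t)$.

**Definition 2.1.** For $\kappa>0$, put $T_L=\lceil e^{\kappa L}\rceil$. Call $\kappa$ *attainable* if there are $\epsilon>0$ and $(\alpha,T_L)$-valid procedures such that $\mathbb P(R_{T_L}\ge\epsilon T_L)\to1$ under (M) as $L\to\infty$. The *lifetime exponent* $\kappa^*(\alpha)$ is the supremum of the attainable values.

The exponent depends on the model only through $G$. When computing it, we may therefore take $\pi_0=g(1-)$.

### 2.3 Recap: mem-e-GAI

The mem-e-GAI procedures reject when $p_t\le\alpha_t$, or when $e_t\ge1/\alpha_t$. Their predictable levels satisfy

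$$
\mathbb E\left[\sum_{j\le T}\frac{B_j\alpha_j}{dR_{j-1}^{\rm d}+1}\right]\le\alpha. \tag{2}
$$

This gives validity because $Q_T\le\sum_{j\le T}B_j\delta_j/(dR^{\rm d}_{j-1}+1)$. It also limits the lifetime, however the levels are allocated.

**Proposition 2.2.** *Under (M), every such procedure satisfies*

$$
\mathbb E[R_T]\le T\,G\!\left(\frac{\alpha(L+1)}{\pi_0T}\right).
$$

*In particular, its discovery rate vanishes when $T/(L+1)\to\infty$.*

All proofs are in Appendix A.

## 3 The Lifetime of mem-FDR Control

We first bound all procedures, for fixed memory (Section 3.1) and growing memory (Section 3.2). We then construct a long-lived procedure (Section 3.3) and match the exponents (Section 3.4).

### 3.1 Fixed Memory

The ratio $Q_t$ can decrease only at a true discovery. A stream that withdraws its signals can therefore preserve a bad value of $Q_t$, and condition (1) allows this. For $x\in(0,1)$, let $\tau_x=\inf\{t:Q_t\ge x\}$.

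**Lemma 3.1.** *Under (M), every $(\alpha,T)$-valid procedure satisfies $\mathbb P(\tau_x\le T)\le\alpha/x$.*

After a long gap without rejections, one false discovery drives $Q_t$ close to one. Runs of nulls keep forcing such gaps, so the procedure must repeatedly restart on a familywise error budget.

**Theorem 3.2.** *Assume (M). Let $x\in(\alpha,1)$, and let $m$ be a positive integer with $d^m\le(1-x)(1-d)$. For every $(\alpha,T)$-valid procedure and every $M>0$,*

$$
\mathbb P\big(R_T\ge M\,TG(1/T)\big)\le\frac{\alpha}{x}+\frac{2m}{\pi_0^{2m+1}M}.
$$

The order $TG(1/T)$ is optimal. Bonferroni's rule is valid, and it makes $TG(\alpha/T)\ge\alpha TG(1/T)$ discoveries on average.

### 3.2 Growing Memory

The constant in Theorem 3.2 is very large when $L$ is large. To find the correct scale, define

$$
\Lambda_q(z)=\log(1-q+qe^z),\qquad \phi_x(q,\eta)=x\eta-\int_0^\eta\Lambda_q(z)\frac{dz}{z},
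$$

$$
K(x)=\sup_{\eta>0}\mathbb E\big[\phi_x(q_1,\eta)_+\big]. \tag{3}
$$

Under (M), $K$ is finite and continuous on $(0,1)$.

**Theorem 3.3.** *Assume (M). Fix $x\in(0,1)$, $\kappa>K(x)$ and $\epsilon>0$. There are constants $C$ and $L_0$ such that every procedure satisfies, for all $L\ge L_0$ and $T\ge1$,*

$$
\mathbb E\big[R_T\mathbf 1\{\tau_x>T\}\big]\le\epsilon T+Ce^{\kappa L}.
$$

The difficulty is that a procedure may pause, restart, or alternate between strict and liberal thresholds. We apply a family of exponential tilts to the unobserved labels, one for each time shift, and couple them monotonically. When the entropy cost is integrated over all shifts, hypothesis $j$ contributes essentially $\phi_x(q_j,\eta_j)$ for a *predictable* $\eta_j$. Its conditional mean is then at most $K(x)$, whatever the procedure does.

Exponential tilting for boundary crossings is classical (Siegmund, 1976), as is the logarithmic window scale (Erdős & Rényi, 1970). Related integrals against $dz/z$ occur in first-passage problems for autoregressions (Novikov & Kordzakhia, 2008). The coupling is what makes our bound uniform over adaptive procedures.

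**Corollary 3.4.** *Assume (M), fix $\epsilon>0$, and consider any sequence of $(\alpha,T)$-valid procedures.*

*(a) If $L\to\infty$ and $\liminf(\log T)/L>K(x)$, then $\limsup\mathbb P(R_T\ge\epsilon T)\le\alpha/x$.*

*(b) $\kappa^*(\alpha)\le K(\alpha)<\infty$.*

*(c) If $T\to\infty$ and $L=o(\log T)$, then $\limsup\mathbb P(R_T\ge\epsilon T)\le\alpha$.*

The bound in (c) is attained by a rule that ignores the evidence. With probability $\alpha$ it rejects every $p_t<1$, and otherwise it rejects nothing.

### 3.3 Relay Investing

Criterion (2) charges all tests to one account, which is never replenished. We instead open a separate account for each decision time. It begins with a debt of logarithmic size, earns from recent rejections, and pays for recent large p-values. This adapts the exponential bounds of Katsevich & Ramdas (2020) to discounted sums. The idea of charging only large p-values comes from SAFFRON (Ramdas et al., 2018).

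Choose $x\in(0,\alpha)$, $0<u\le\lambda<1$ and $\eta>0$ with $u(e^\eta-1)<1-\lambda$. Put $b=(\alpha-x)/2$, $n=\lceil L\rceil$ and

$$
\gamma_i=\frac1{\log_2(i+1)}-\frac1{\log_2(i+2)},\qquad \ell_i=\log\frac1{b\gamma_i},\qquad c(z)=-\log\left(1-\frac{u(e^z-1)}{1-\lambda}\right).
$$

The $\gamma_i$ decrease, sum to one, and are of order $1/(i\log^2i)$. Hence $\ell_i\sim\log i$. For $t>n$, define the predictable estimate

$$
\widehat Q_t=\frac{\ell_{t-n}+\sum_{j=n+1}^{t-1}c(\eta d^{t-j})\mathbf 1\{p_j>\lambda\}}{\eta\,(dR_{t-1}^{\rm d}+1)}. \tag{4}
$$

> **Algorithm 1: Relay investing**
>
> 1. For $t=1,\dots,n$, set $\delta_t=\mathbf 1\{p_t\le b/n\}$.
> 2. For $t=n+1,n+2,\dots$, compute (4). If $\widehat Q_t>x$, halt and make no further rejections. Otherwise set $\delta_t=\mathbf 1\{p_t\le u\}$.

**Theorem 3.5.** *Under (1), Algorithm 1 satisfies $\mathbb E[\sup_tQ_t]\le\alpha$. If $\lambda=u$, it suffices that (1) holds conditionally on past decisions.*

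To describe the lifetime, take an auxiliary number $s>0$ and define

$$
D(z)=G(u)(1-e^{-sxz})-(1-G(\lambda))(e^{sc(z)}-1),\qquad J=\frac1{1+s}\int_0^\eta D(z)\frac{dz}z. \tag{5}
$$

**Theorem 3.6.** *Assume (M).*

*(a) If $D(\eta)>0$, then $J>0$. For $0<\kappa<J$ and $T=\lceil e^{\kappa L}\rceil$, the probability that Algorithm 1 halts by time $T$ tends to zero as $L\to\infty$, and $R_T/T\to G(u)$ in probability.*

*(b) Parameters with $D(\eta)>0$ exist for every $u\in(0,1)$ such that $g(1-)u<\alpha G(u)$. For all sufficiently small $u$, they exist with $\lambda=u$.*

*Consequently, $0<\kappa^*(\alpha)<\infty$.*

When $\pi_0=g(1-)$, part (b) covers every threshold whose marginal FDR $\pi_0u/G(u)$ is below $\alpha$. A sufficiently large multiple of $\log T$ is thus enough memory to approach the power of the best fixed threshold.

### 3.4 The Sharp Exponent

Write $\mathcal E(u)=ug(u)/G(u)$. Section 5 verifies the following condition for Gaussian and beta alternatives.

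**(R)** The density $g$ is continuous and strictly decreasing on $(0,1)$, and $\pi_0=g(1-)$. There is $\beta\in(0,1)$ with $\mathcal E\ge\beta$. As $u\to0$, $g(1-u^{1/4})-\pi_0=o(1-\mathcal E(u))$.

Define

$$
A(\eta)=\int_0^\eta\frac{e^z-1}{z}\,dz,\qquad K_0(\alpha)=\sup_{\eta>0,\ 0\le u\le1}\big\{\alpha\eta\,G(u)-\pi_0u\,A(\eta)\big\}. \tag{6}
$$

**Theorem 3.7.** *Under (M) and (R), as $\alpha\to0$,*

$$
\kappa^*(\alpha)\sim K(\alpha)\sim K_0(\alpha).
$$

*Algorithm 1, with parameters depending on $\alpha$ and $G$, attains the exponent $(1-o(1))K_0(\alpha)$.*

To first order in the exponent, no adaptive allocation of testing levels outlasts a single well-chosen threshold.

## 4 Further Discussions

### 4.1 Comparison with Independence

Let $\rho(t)$ be the last rejection time before $t$, or zero if there is none. The original LORD rule (Javanmard & Montanari, 2015) at level $\alpha/2$ uses $\alpha_t=(\alpha/2)\gamma_{t-\rho(t)}$.

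**Proposition 4.1.** *If each null p-value is super-uniform and independent of all the other p-values, this rule has $\mathbb E[Q_t]\le\alpha$ for all $t$ and $L$. Under (M), if $G(u)/(u\log^2u)\to\infty$ as $u\to0$, then $R_T/T$ converges almost surely to a positive constant.*

The proof uses the leave-one-out and renewal arguments of Javanmard & Montanari (2018). On the same data and with the same fixed memory, validity under independence thus allows linearly many discoveries. Validity under (1) allows only Bonferroni order, in the sense of Theorem 3.2.

### 4.2 A Floor in the Denominator

Ramdas et al. (2017) and Rebjock et al. (2021) work with $V_t^{\rm d}/(R_t^{\rm d}\vee1)$, and this floor also appears in the appendix of Zhang et al. (2025). Two cases must be distinguished.

If the floored ratio is controlled only at fixed times, Sections 3.1 and 3.2 do not restrict its lifetime. The constant level $\alpha(1-d)$ is valid forever, since it gives $\mathbb E[V_t^{\rm d}]\le\alpha$.

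Suppose instead that it is controlled at all bounded stopping times, for each fixed label sequence. Then all results of Section 3 hold unchanged. Indeed, $\tau_x$ is a rejection time, so the floor is inactive there and Lemma 3.1 follows by stopping at $\tau_x\wedge T$. This needs validity only for independent p-values. Theorem 3.5 supplies the corresponding guarantee for Algorithm 1.

## 5 Examples

**Gaussian alternatives.** Consider one-sided tests with mean shift $\mu>0$. Write $u=\bar\Phi(z)$, where $\bar\Phi$ is the standard normal tail. Then

$$
g(u)=\pi_0+(1-\pi_0)e^{\mu z-\mu^2/2}.
$$

Mills' ratio is $z^{-1}+O(z^{-3})$, which gives $1-\mathcal E(u)\sim\mu/z$ as $u\to0$. Also $g(1-u^{1/4})-\pi_0=e^{-(\mu/2+o(1))z}$. Since $\mathcal E$ is continuous and positive with positive limits at both endpoints, (R) holds.

For fixed memory, the order in Theorem 3.2 is

$$
TG(1/T)=\exp\big\{(\mu+o(1))\sqrt{2\log T}\big\}=T^{o(1)}.
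$$

Proposition 4.1 gives order $T$ on the same stream.

**Beta alternatives.** Let $G(u)=(1-\pi)u+\pi u^\beta$ with $\pi,\beta\in(0,1)$, and take $\pi_0=g(1-)$. Then $\mathcal E\ge\beta$ and $\mathcal E(0+)=\beta$, so (R) holds. For $\beta=1/2$, maximizing (6) over $u$ gives, as $\alpha\to0$,

$$
\kappa^*(\alpha)\sim\frac{\pi^2\alpha^2}{1-\pi/2}\ \sup_{\eta>0}\frac{\eta^2}{4A(\eta)}.
$$

The supremum is approximately $0.28$, attained near $\eta=2.5$.

## 6 Summary

In model (M), the lifetime of mem-FDR control under conditional validity can be raised from linear to exponential in the memory, and no further. Under (R), we identified the exponent to first order as $\alpha\to0$.

Two questions remain open. For fixed $\alpha$, we have upper and lower bounds on $\kappa^*(\alpha)$ but not its exact value. Also, Algorithm 1 is valid for every admissible choice of parameters, but its best lifetime requires tuning to $G$. We have not analyzed learning these parameters from the stream.

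## A Proofs

We repeatedly use $\sum_{i\ge0}d^i=1/(1-d)\le L+1$. Since $g$ is nonincreasing, a set of Lebesgue measure $a$ contains $p_t$ with probability at most $G(a)$.

### A.1 Proof of Proposition 2.2

Each denominator in (2) is at most $L+1$, and $B_j$ is independent of $\alpha_j$. Hence $\sum_{j\le T}\mathbb E\alpha_j\le\alpha(L+1)/\pi_0$. The rejection region at time $j$ has Lebesgue measure at most $\alpha_j$; for e-values this is Markov's inequality. Thus $\mathbb ER_T\le\sum_{j\le T}\mathbb EG(\alpha_j)$, and Jensen's inequality gives the claim. ∎

### A.2 Proof of Lemma 3.1

Condition on the labels. Set $\tilde p_t=1$ if $\theta_t=1$ and $t>\tau_x$, and set $\tilde p_t=p_t$ otherwise. The event $\{t>\tau_x\}$ is determined by the seed and $p_1,\dots,p_{t-1}$. Each null $\tilde p_t$ is therefore uniform and independent of the seed and of $\tilde p_1,\dots,\tilde p_{t-1}$. So the new stream satisfies (1).

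The decisions on the two streams agree through time $\tau_x$. Every later rejection on the new stream is false, so its ratio $\tilde Q_t$ cannot decrease after $\tau_x$. Validity gives $\alpha\ge\mathbb E\tilde Q_T\ge x\,\mathbb P(\tau_x\le T)$. Now average over the labels. ∎

### A.3 Proof of Theorem 3.2

Suppose $\delta_t=1$ and no true discovery occurs in $(t-m,t]$. Then $R_t^{\rm d}\ge1$ and $R_t^{\rm d}-V_t^{\rm d}\le d^m/(1-d)\le1-x$. Therefore

$$
Q_t\ge x. \tag{7}
$$

Call $t\le T$ *open* if $t\le\tau_x$ and there is no rejection in $(t-m,t)$. This is determined by the seed and the labels and p-values before $t$. Call a rejection at an open time a *head*. By (7), at most one head is false.

Let $a_t$ be the Lebesgue measure of the rejection region if $t$ is open, and zero otherwise. Counting false heads gives $\pi_0\sum_{t\le T}\mathbb Ea_t\le1$. By concavity, the expected number of heads is at most

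$$
\sum_{t\le T}\mathbb EG(a_t)\le TG\big(1/(\pi_0T)\big)\le\pi_0^{-1}TG(1/T).
$$

Assign each rejection at a time $t\le T$ with $t<\tau_x$ to the latest head at or before $t$. After a head, divide time into blocks of length $2m$. Let $I$ be the index of the first block containing only nulls. It is independent of the history through the head, and $\mathbb EI=\pi_0^{-2m}$.

By (7), no rejection before $\tau_x$ lies in the second half of that block. The first assigned rejection after the block, if any, is therefore a new head. So at most $2mI$ rejections are assigned to the original head. Summing over heads gives

$$
\mathbb E[R_T\mathbf 1\{\tau_x>T\}]\le2m\,\pi_0^{-2m-1}\,TG(1/T).
$$

Markov's inequality and Lemma 3.1 finish the proof. ∎

### A.4 Proof of Theorem 3.3

Write $\phi=\phi_x$, $K=K(x)$ and $\psi_j(z)=xz-\Lambda_{q_j}(z)$, so that $\phi(q_j,\eta)=\int_0^\eta\psi_j(z)\,dz/z$. For $z\ge0$ we have $-z\le\psi_j(z)\le xz$. Also $\psi_j(z)\le0$ once $z\ge\log(1/q_j)/(1-x)$. Hence

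$$
\phi(q_j,\eta)_+\le Y_j:=\frac{x}{1-x}\log\frac1{q_j}.
$$

Under (M), $\mathbb EY_1<\infty$, so $K$ is finite. As a supremum of convex functions of $x$, it is convex and thus continuous on $(0,1)$.

Fix $a\in(0,1)$ and $M\ge e$, to be chosen at the end. Let $L\ge\max\{M^2,1/a\}$ and $w=2L\log M$. If $T<w$, the claim holds with $C=2(\log M)/\kappa$. Assume therefore that $T\ge w$, and set $\delta_j=0$ for $j>T$.

**Step 1: coupled tilts.** Let $\mathcal O$ be generated by the seed and all the p-values. It determines all decisions. Realize the labels as $B_j=\mathbf 1\{U_j\le q_j\}$, where the $U_j$ are i.i.d. uniform and independent of $\mathcal O$. Let $\mathcal G_j$ be generated by the seed and $(p_i,U_i)_{i\le j}$.

For real $r\in[0,T+w]$, put $z_j(r)=Me^{(j-r)/L}$. This lies in $(1/M,M]$ exactly when $j$ is in the window $(r-w,r]$. Define

$$
B_j^r=\mathbf 1\{j>r-w\}\,\mathbf 1\{U_j\le\Lambda_{q_j}'(z_j(r))\},
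$$

$$
\sigma_r=\inf\Big\{t:\sum_{j\le t}e^{j/L}\delta_j(B_j^r-x)>0\Big\}.
$$

Each $B_j^r$ is nonincreasing in $r$. Thus $\sigma_r$ is a $\mathcal G$-stopping time that is nondecreasing in $r$. Also $\sigma_r>r-w$.

Let $E_r$ be the event obtained from $\{\sigma_r\le r\}$ by replacing each $B_j^r$ with $\mathbf 1\{j>r-w\}B_j$. Then $E_r\subseteq\{\tau_x\le T\}$. Put

$$
h_r=\mathbb P(E_r\mid\mathcal O),\qquad \tilde h_r=\mathbb P(\sigma_r\le r\mid\mathcal O),\qquad H=\int_0^{T+w}h_r\,dr.
$$

Given $\mathcal O$, events $E_r$ with disjoint windows are independent. For every $r_0\in[0,w)$, it follows that $\mathbb P(\tau_x>T\mid\mathcal O)\le\exp(-\sum_kh_{r_0+kw})$. Averaging the exponent over $r_0$ gives the bound $e^{-H/w}$. Therefore

$$
\mathbb E[H\mathbf 1\{\tau_x>T\}]\le\mathbb E[He^{-H/w}]\le w. \tag{8}
$$

**Step 2: the cost of one tilt.** Given $\mathcal O$, reveal the labels of the rejected hypotheses in the window in order. Stop at the first crossing or at the end of the window. The relative entropy of the tilted law of this stopped sequence with respect to its original law is

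$$
{\rm KL}_r=\mathbb E\Big[\sum_{r-w<j\le r\wedge\sigma_r}\delta_j\big\{z_j(r)B_j^r-\Lambda_{q_j}(z_j(r))\big\}\,\Big|\,\mathcal O\Big].
$$

We use the entropy inequality $\tilde{\mathbb E}X\le{\rm KL}+\log\mathbb Ee^X$, with $X$ equal to $\kappa L$ times the crossing indicator. It gives

$$
\kappa L\,\tilde h_r\le{\rm KL}_r+e^{\kappa L}h_r. \tag{9}
$$

The expression in braces equals $z_j(r)(B_j^r-x)+\psi_j(z_j(r))$. The sum $\sum_{j\le r\wedge\sigma_r}\delta_jz_j(r)(B_j^r-x)$ is nonpositive before its last term is added, so it is at most $M$. Removing the terms with $j\le r-w$ increases it by at most $(L+1)/M$. Since $L\ge M^2$,

$$
{\rm KL}_r\le\frac{3L}M+\mathbb E\Big[\sum_{r-w<j\le r\wedge\sigma_r}\delta_j\psi_j(z_j(r))\,\Big|\,\mathcal O\Big].
$$

**Step 3: integration over shifts.** Fix $j\le T$. By monotonicity, $\{r\in[j,j+w):\sigma_r\ge j\}$ is a terminal subinterval of $[j,j+w)$, possibly empty. It is determined by $\mathcal G_{j-1}$. Its image under $r\mapsto z_j(r)$ thus has endpoints $1/M$ and $\eta_j$, for a $\mathcal G_{j-1}$-measurable $\eta_j\in[1/M,M]$. The integral of $\psi_j(z_j(r))$ over this subinterval is

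$$
L\int_{1/M}^{\eta_j}\psi_j(z)\frac{dz}z\le L\Big(\phi(q_j,\eta_j)+\frac1M\Big).
$$

Using $T+w\le2T$, we obtain

$$
\frac1L\int_0^{T+w}{\rm KL}_r\,dr\le\frac{7T}M+\mathbb E\Big[\sum_{j\le T}\delta_j\phi(q_j,\eta_j)_+\,\Big|\,\mathcal O\Big]. \tag{10}
$$

**Step 4: busy times.** Call $j\le T$ *busy* if $R^{\rm d}_{j-1}\ge aL$. This event is predictable and $\mathcal O$-measurable. Let $N$ count the busy times.

Suppose a block of $\lceil L\rceil$ consecutive times contains $k$ rejections at non-busy times. At the last of them, $(k-1)/e\le R^{\rm d}_{j-1}<aL$. Hence $k\le4aL$. There are therefore at most $8aT$ such rejections in total, and

$$
R_T\le N+8aT. \tag{11}
$$

Since $q_j$ is independent of $\mathcal G_{j-1}$, definition (3) gives $\mathbb E[\phi(q_j,\eta_j)_+\mid\mathcal G_{j-1}]\le K$. The sum of $\phi(q_j,\eta_j)_+$ over busy times is thus at most $KN$ plus a martingale whose increments are bounded by $M$. For the other rejections, use

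$$
\phi(q_j,\eta_j)_+\le a^{-1/2}+Y_j\mathbf 1\{Y_j>a^{-1/2}\}.
$$

Together these give $\sum_{j\le T}\delta_j\phi(q_j,\eta_j)_+\le KN+\Delta_1$, where $\Delta_1\ge0$ and

$$
\mathbb E\Delta_1\le M\sqrt T+8\sqrt a\,T+T\,\mathbb E[Y_1\mathbf 1\{Y_1>a^{-1/2}\}]. \tag{12}
$$

**Step 5: busy times force tilted crossings.** Put $W_r=\sum_{i\le r}z_i(r)(1-B_i^r)$ and $\nu(z)=1-\mathbb E\Lambda'_{q_1}(z)$. Since $q_1>0$ almost surely, $\nu(z)\downarrow0$ as $z\to\infty$. Splitting the sum according to whether $z_i(r)\le\sqrt M$ gives

$$
\mathbb EW_r\le2LM\big(M^{-1/2}+\nu(\sqrt M)\big).
$$

If $j$ is busy and $r\in[j-1,j)$, then

$$
\sum_{i\le r}\delta_iz_i(r)(B_i^r-x)\ge(1-x)aLM/e-W_r.
$$

So $\sigma_r\le r$ unless $W_r\ge(1-x)aLM/e$. By Markov's inequality, $\int_0^{T+w}\tilde h_r\,dr\ge N-\Delta_2$, where $\Delta_2\ge0$ and

$$
\mathbb E\Delta_2\le\frac{2e\big(M^{-1/2}+\nu(\sqrt M)\big)}{(1-x)a}\,T. \tag{13}
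$$

**Step 6: conclusion.** Integrate (9), divide by $L$, and apply (10) with Steps 4 and 5. This gives

$$
(\kappa-K)N\le\mathbb E[\Delta_1\mid\mathcal O]+\kappa\Delta_2+\frac{7T}M+\frac{e^{\kappa L}H}L.
$$

Multiply by $\mathbf 1\{\tau_x>T\}$, take expectations, and use (8):

$$
(\kappa-K)\,\mathbb E[N\mathbf 1\{\tau_x>T\}]\le\mathbb E\Delta_1+\kappa\,\mathbb E\Delta_2+\frac{7T}M+2(\log M)e^{\kappa L}.
$$

Choose $a$ small, then $M$ large, and then $L_0$ large, noting that $M\sqrt T\le MT/\sqrt L$. By (11)–(13), the terms proportional to $T$ contribute at most $\epsilon T$ to $\mathbb E[R_T\mathbf 1\{\tau_x>T\}]$. The claim follows with $C=2(\log M)/(\kappa-K)$. ∎

### A.5 Proof of Corollary 3.4

(a) Choose $\kappa$ strictly between $K(x)$ and $\liminf(\log T)/L$. Theorem 3.3 gives $\mathbb E[R_T\mathbf 1\{\tau_x>T\}]=o(T)$. Apply Markov's inequality and Lemma 3.1.

(b) If $\kappa>K(\alpha)$, continuity gives $x>\alpha$ with $\kappa>K(x)$. By (a), $\kappa$ is not attainable.

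(c) Pass to a subsequence on which $L$ is bounded or tends to infinity. In the first case, use Theorem 3.2 with fixed $m$ and $M=\epsilon/G(1/T)\to\infty$. In the second case, use (a). Both give the bound $\alpha/x$ for every $x\in(\alpha,1)$. Let $x\uparrow1$. ∎

### A.6 Proof of Theorem 3.5

For a null $j$ and $z\in[0,\eta]$, condition (1) gives

$$
\mathbb E\big[e^{z\mathbf 1\{p_j\le u\}-c(z)\mathbf 1\{p_j>\lambda\}}\mid\mathcal F_{j-1}\big]\le1+u(e^z-1)-(1-\lambda)(1-e^{-c(z)})=1.
$$

Let $t_{\rm h}$ be the halting time. The event $\{j<t_{\rm h}\}$ is predictable. For fixed $t>n$, successive conditioning shows that

$$
Z_t=\sum_{n<j\le t,\ j<t_{\rm h}}B_j\big[\eta d^{t-j}\delta_j-c(\eta d^{t-j})\mathbf 1\{p_j>\lambda\}\big]
$$

satisfies $\mathbb Ee^{Z_t}\le1$. Hence $\mathbb P(Z_t\ge\ell_{t-n})\le b\gamma_{t-n}$.

With probability at least $1-2b$, the first $n$ tests make no false discovery and $Z_t<\ell_{t-n}$ for all $t>n$. Work on this event. At a rejection time $t>n$, we have $p_t\le\lambda$ and $R_t^{\rm d}=dR_{t-1}^{\rm d}+1$. It follows from (4) that $V_t^{\rm d}<\widehat Q_tR_t^{\rm d}\le xR_t^{\rm d}$. Since $Q_t$ is constant between rejections, $\sup_tQ_t\le x$ on the event. Thus $\mathbb E\sup_tQ_t\le x+2b=\alpha$.

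If $\lambda=u$, then $\mathbf 1\{p_j>\lambda\}=1-\delta_j$ for $n<j<t_{\rm h}$. The same argument then works in the filtration of decisions. ∎

### A.7 Proof of Theorem 3.6

(a) The function $c$ is convex, so $D$ is concave with $D(0)=0$. Hence $D(z)\ge zD(\eta)/\eta$ on $[0,\eta]$, and $J>0$.

Put $\xi_j(z)=xz\mathbf 1\{p_j\le u\}-c(z)\mathbf 1\{p_j>\lambda\}$. Then $\mathbb Ee^{-s\xi_j(z)}=1-D(z)\le e^{-D(z)}$. By (4), halting at time $n+i$ implies

$$
x\eta d^iR_n^{\rm d}+\sum_{k=1}^{i-1}\xi_{n+i-k}(\eta d^k)<\ell_i. \tag{14}
$$

Drop the first term and apply Chernoff's bound:

$$
\mathbb P(t_{\rm h}=n+i)\le\exp\Big(s\ell_i-\sum_{k=1}^{i-1}D(\eta d^k)\Big). \tag{15}
$$

Choose a finite $y_0$ with $I_0:=\int_0^{y_0}D(\eta e^{-y})\,dy>(1+s)\kappa$. Fix an integer $i_0$ and consider three ranges.

*The range $i\le i_0$.* The variable $R_n$ is binomial with mean $nG(b/n)$, which tends to infinity because $g(0+)=\infty$. Thus $R_n^{\rm d}\ge R_n/e\to\infty$ in probability. The remaining terms of (14) are bounded, so the probability of halting in this range tends to zero.

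*The range $i_0<i\le y_0L+1$.* Here (15) is at most $\exp\{s\ell_i-(i-1)e^{-y_0}D(\eta)\}$. This is summable in $i$ and does not depend on $L$. The total can therefore be made arbitrarily small by increasing $i_0$.

*The range $y_0L+1<i\le T$.* We have $\ell_T=\kappa L+o(L)$. A Riemann sum approximation bounds the sum of (15) over this range by

$$
T\exp\{s\ell_T-LI_0+o(L)\}=\exp\{L((1+s)\kappa-I_0)+o(L)\}\to0.
$$

So with probability tending to one, $\delta_t=\mathbf 1\{p_t\le u\}$ for all $n<t\le T$. Since $n/T\to0$, the law of large numbers gives $R_T/T\to G(u)$.

(b) We have

$$
D'(0)=s\Big(xG(u)-u\,\frac{1-G(\lambda)}{1-\lambda}\Big).
$$

If $g(1-)u<\alpha G(u)$, this is positive for $x$ near $\alpha$ and $\lambda$ near one. For $\lambda=u$, it is positive when $u$ is small, because $G(u)/u\to\infty$. In both cases $D(\eta)>0$ for small $\eta$. The last assertion follows from (a) and Corollary 3.4(b). ∎

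### A.8 Proof of Theorem 3.7

Since $q_1$ increases with $p_1$, we can write $K_0(\alpha)=\sup_\eta\mathbb E(\alpha\eta-q_1A(\eta))_+$. The inequality $\Lambda_q(z)\le q(e^z-1)$ gives

$$
\alpha\eta-qA(\eta)\le\phi_\alpha(q,\eta). \tag{16}
$$

Assume $\alpha\le1/8$ throughout.

**Step 1: the optimal tilts are bounded.** Let $F(y)=\mathbb P(q_1\le y)$. For $y\in(0,1)$ and $t\in(0,1]$, choose $u'\le u$ with $g(u)=\pi_0/y$ and $g(u')=\pi_0/(ty)$. Put $\varrho=G(u')/G(u)=F(ty)/F(y)$. The bounds $\beta\le\mathcal E\le1$ imply both $\varrho\le(u'/u)^\beta$ and $u'/u\le\varrho t/\beta$. Hence

$$
F(ty)\le(t/\beta)^{\beta/(1-\beta)}F(y). \tag{17}
$$

Suppose $\phi_\alpha(q,\eta)>0$. Restricting its integral to $[\eta/2,\eta]$ gives $\Lambda_q(\eta/2)<2\alpha\eta$. By convexity of the exponential,

$$
q<\frac{e^{2\alpha\eta}-1}{e^{\eta/2}-1}\le\frac{8\alpha(e^{\eta/4}-1)}{e^{\eta/2}-1}\le8\alpha e^{-\eta/4}.
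$$

For $\eta\ge4\log32$, (17) now yields

$$
\mathbb E\,\phi_\alpha(q_1,\eta)_+\le\alpha\eta\,\big(32e^{-\eta/4}/\beta\big)^{\beta/(1-\beta)}F(\alpha/4).
$$

On the other hand, $A(1)<2$ gives $K_0(\alpha)\ge\alpha F(\alpha/4)/2>0$. In view of (16), there is a constant $\bar\eta$, independent of $\alpha$, such that both suprema (3) and (6) may be restricted to $\eta\le\bar\eta$.

**Step 2: the upper bound.** Since $\Lambda_q(z)\ge qz$, only $q<\alpha$ contributes to $K(\alpha)$. Take $\alpha$ small enough that $\zeta=1-\alpha e^{\bar\eta}$ is positive. For $q<\alpha$ and $z\le\bar\eta$, we have $\Lambda_q'(z)\le1-\zeta$. Therefore $\Lambda_q''=\Lambda_q'(1-\Lambda_q')\ge\zeta\Lambda_q'$.

Integrating twice gives $\Lambda_q(z)\ge q(e^{\zeta z}-1)/\zeta$. Thus $\phi_\alpha(q,\eta)\le\{\alpha\zeta\eta-qA(\zeta\eta)\}/\zeta$. With Corollary 3.4(b),

$$
\kappa^*(\alpha)\le K(\alpha)\le K_0(\alpha)/\zeta=(1+O(\alpha))K_0(\alpha). \tag{18}
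$$

**Step 3: the lower bound.** By Step 1, (6) has a maximizer $(\eta,u)$ with $0<\eta\le\bar\eta$ and $u>0$. Also $u<1$, since $g(1-)=\pi_0$ and $A(\eta)\ge\eta$. Put $v=\pi_0u$. The first-order conditions are

$$
\alpha\eta\,g(u)=\pi_0A(\eta),\qquad\alpha\eta\,G(u)=v(e^\eta-1).
$$

They imply

$$
u\le\frac1{g(u)}\le\frac\alpha{\pi_0},\qquad 1-\mathcal E(u)=1-\frac{A(\eta)}{e^\eta-1}\le\frac\eta2,
$$

$$
K_0(\alpha)=v\big(e^\eta-1-A(\eta)\big)\ge\frac{v\eta^2}4. \tag{19}
$$

Take $s=\alpha^{-1/2}$ and $\lambda=1-u^{1/4}$. For small $\alpha$, we have $u\le\lambda$ and $u(e^\eta-1)<1-\lambda$. For the moment, set $x=\alpha$ in (5). Below, $o(\eta)$ denotes a quantity whose ratio to $\eta$ vanishes as $\alpha\to0$.

For $z\le\eta$, the first term of $D$ satisfies

$$
G(u)(1-e^{-s\alpha z})\ge s\alpha G(u)\,z\,(1-\sqrt\alpha\,\eta/2).
$$

For the second term, put $y=u(e^z-1)/(1-\lambda)$. Then $sy=O(\alpha^{1/4}\eta)$, and Bernoulli's inequality gives $e^{sc(z)}-1\le sy/(1-sy)$. By (R), $(1-G(\lambda))/(1-\lambda)\le g(\lambda)=\pi_0+o(\eta)$. Hence, uniformly in $z\le\eta$,

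$$
(1-G(\lambda))(e^{sc(z)}-1)\le sv(e^z-1)(1+o(\eta)).
$$

Both $\alpha\eta G(u)$ and $vA(\eta)$ are $O(v\eta)$. Integrating the two estimates and using (19) gives

$$
J\ge\frac s{1+s}\big(K_0(\alpha)-o(v\eta^2)\big)=(1-o(1))K_0(\alpha).
$$

It remains to meet the strict conditions of Theorem 3.6. The function $D$ is concave and vanishes at zero, and $J>0$. So $D$ is positive on an initial interval and nonpositive afterwards. Reducing $\eta$ if necessary ensures $D(\eta)>0$, with an arbitrarily small loss in $J$. By continuity, we may then lower $x$ below $\alpha$, again with an arbitrarily small loss.

Theorems 3.5 and 3.6 now give $\kappa^*(\alpha)\ge(1-o(1))K_0(\alpha)$. Together with (18), this proves the theorem. ∎
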